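# Boundary Crossing Probabilities without Compactness: a Quadratic Law for Exponential Families

Claude

*Autonomous unpublished manuscript*

We study the maximum likelihood estimate $\hat\theta_n$ in $K$-dimensional exponential families on a bounded subset of the real line, through the Bregman divergence $\mathcal B^\psi(\hat\theta_n,\theta^\star)$. The boundary crossing inequalities of Lai and of Maillard only count the times at which $\hat\theta_n$ lies in a bounded set. We ask how large the probability becomes when this restriction is removed.

For densities on $[0,1]$ whose logarithm is a polynomial of degree at most $K$, and more generally for analytic Chebyshev families, we find the exact tail exponent of the divergence at every sample size. The Chernoff rate $e^{-nu}$ must be replaced by $e^{-(n-d_K)u}$, and the optimal number $d_K$ of lost observations is *quadratic* in the dimension: $d_K=1+\lfloor K^2/16\rfloor$ for even $K$. The upper bound is non-asymptotic, uniform in time, and extends to every analytic family.

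As a consequence, under the usual continuity condition, KL-ucb and KL-ucb+ are asymptotically optimal in these families once the number of pulls in their index is reduced by a suitable constant. We exhibit families in which every reduction smaller than $d_K$ gives polynomial regret.

## 1. Bandit setup and notations

Let $\nu_0$ be a finite measure on a bounded set $\mathcal X\subset\mathbb R$, and let $F:\mathcal X\to\mathbb R^K$ be bounded. We consider the exponential family
$$\nu_\theta(dx)=e^{\langle\theta,F(x)\rangle-\psi(\theta)}\nu_0(dx),\qquad\theta\in\mathbb R^K .$$
We write $\mu_\theta$ for the mean of $\nu_\theta$, and
$$\mathcal B^\psi(\theta,\theta')=\mathrm{KL}(\nu_\theta,\nu_{\theta'})=\psi(\theta')-\psi(\theta)-\langle\theta'-\theta,\nabla\psi(\theta)\rangle,$$
$$\mathcal K(\theta,\mu)=\inf\{\mathcal B^\psi(\theta,\theta'):\mu_{\theta'}>\mu\}.$$

A bandit problem has finitely many arms, at least two. Arm $a$ produces independent rewards with law $\nu_{\theta_a}$ and mean $\mu_a$. We fix an optimal arm $a^\star$, with parameter $\theta^\star$ and mean $\mu^\star$.

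**Regret.** If $N_a(T)$ is the number of pulls of arm $a$ up to time $T$, the regret is $\mathfrak R_T=\sum_a(\mu^\star-\mu_a)\mathbb E[N_a(T)]$.

**Empirical parameters.** Let $\hat F_{a,n}$ be the average of $F$ over the first $n$ rewards of arm $a$, and let $\hat\theta_{a,n}$ solve $\nabla\psi(\hat\theta_{a,n})=\hat F_{a,n}$. For the arm $a^\star$ we drop the index, call the rewards $X_1,X_2,\dots$, and set
$$D_n=\mathcal B^\psi(\hat\theta_n,\theta^\star).$$

**Constants.** The letters $C,c$ denote positive constants that may change from line to line. They depend on the family and on $\theta^\star$, and on the quantities $\mu,d,n_0,f$ below when these appear. The constants $C_n,c_n$ may also depend on $n$.

## 2. Boundary crossing probabilities for a corrected KL-ucb strategy

Fix a non-decreasing function $f:(1,\infty)\to(0,\infty)$ with $f(t)=\log t+O(\log\log t)$ as $t\to\infty$. Fix also a *correction* $d\ge0$ and an integer $n_0>d$. The strategy pulls each arm $n_0$ times, and then pulls an arm maximizing
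$$U_a(t)=\sup\big\{\mu_\theta:\ (N_a(t)-d)\,\mathcal B^\psi(\hat\theta_{a,N_a(t)},\theta)\le f(t)\big\}.$$
For $d=0$ this is the KL-ucb index. Replacing $f(t)$ by $f(t/N_a(t))$ gives KL-ucb+. A correction of this form was introduced for Gaussian rewards, with $d=2$, by Cowan, Honda and Katehakis (2018).

**From regret to boundary crossing.** For $\mu<\mu^\star$, define
$$\pi(t)=\mathbb P\big\{\exists n\in[n_0,t):\ (n-d)\,\mathcal K(\hat\theta_n,\mu)\ge f(t)\big\},$$
and define $\pi^+(t)\ge\pi(t)$ in the same way with $f(t/n)$ in place of $f(t)$. The following decomposition is standard (Cappé et al., 2013).

> **Lemma 1.** For both strategies and every suboptimal arm $a$,
> $$\mathbb E[N_a(T)]\le n_0+\sum_{2\le t<T}\pi^+(t)+\sum_{n\ge n_0}\mathbb P\big\{(n-d)\,\mathcal K(\hat\theta_{a,n},\mu)\le f(T)\big\}.$$

*Proof.* If $a$ is pulled at time $t+1$, after the initialization, then $U_{a^\star}(t)\le\mu$ or $U_a(t)>\mu$. The first event has probability at most $\pi^+(t)$. The second implies the event of the last sum for $n=N_a(t)$, and each $n$ is used at most once. ∎

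**Scope of this work.** Maillard (2017) bounds $\pi(t)$ and $\pi^+(t)$ for $d=0$, after adding to the event the requirement that $\hat\theta_n$ belong to a set $\Theta_\rho$ on which $\nabla^2\psi$ is well conditioned. That paper regards the requirement as minor. However, Lemma 1 needs the unrestricted probability, and so does a likelihood ratio test. Our subject is the probability that was left out.

**High-level overview of the contribution.** The omitted event dominates, and its size can be computed.

**Theorem (informal statement).** *For log-polynomial densities of degree $K$ on $[0,1]$, and for all $n>K/2$ and $u\geq 0$,*
$$\mathbb P\{D_n\ge u\}\le C\,(1+nu)^{K/2}(1+u)^{3K+1}\,e^{-(n-d_K)u},\qquad d_K=\frac{K^2}{16}+O(1).$$
*The constant $d_K$ is explicit and cannot be decreased.*

Counting degrees of freedom suggests a different answer. A polynomial of degree $K$ can create $\lfloor K/2\rfloor$ narrow peaks, and the location of each peak costs one observation. The resulting guess $\lfloor K/2\rfloor$ is right for $K\le7$ and wrong for every $K\geq 8$.

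To see why, take $K=8$ and suppose that $n-2$ observations lie within a small distance $w$ of some point $a_0$. This has probability of order $w^{n-3}$. Call the two other observations $a_1$ and $a_2$. The polynomial
$$w^{-4}(x-a_0)^4(x-a_1)^2(x-a_2)^2$$
has a well of width $w$ at $a_0$, and wells of width $w^2$ at $a_1$ and $a_2$. Once the depths of the wells are balanced, the likelihood is of order $w^{-(n+2)}$. The two exponents differ by five, not four. With $j$ isolated observations and a well of even order $m$, they differ by $1+jm/2$, which is quadratic in $K=m+2j$. Most of the work consists in showing that no configuration involving several scales does better.

Section 3 describes the families, and Section 4 states earlier and new results. Section 5 proves the two deviation theorems, and Section 6 derives their consequences.

## 3. Analytic exponential families, properties and examples

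The following assumption is in force throughout.

**Assumption 1.**

1. $\mathcal X\supset[0,1]$, and on $[0,1]$ the measure $\nu_0$ has a density bounded between two positive constants.
2. The restrictions of $1,F_1,\dots,F_K$ to $[0,1]$ are linearly independent and extend analytically to a neighbourhood of $[0,1]$.
3. $F(\mathcal X\setminus[0,1])$ lies in a compact subset of the interior of the convex hull of $F([0,1])$.

The main case is $\mathcal X=[0,1]$, where the third condition is empty.

Let $\mathcal V$ be the span of $1,F_1,\dots,F_K$, with norm $\|W\|=\max_{[0,1]}|W|$. Let $\mathcal V_+$ be the cone of its elements that are non-negative on $[0,1]$. By the third condition and compactness, there is $\kappa>0$ such that
$$W\ge\kappa\|W\|\quad\text{on }\mathcal X\setminus[0,1],\qquad W\in\mathcal V_+.\tag{1}$$

**Definition 1.** The *contact number* $Z$ is the largest number of zeros in $[0,1]$, counted with multiplicity, of a non-zero element of $\mathcal V_+$. The family is *Chebyshev* if every non-zero element of $\mathcal V$ has at most $K$ such zeros.

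The number $Z$ is finite by Lemma 3 below. Chebyshev families correspond to the extended Chebyshev systems of Karlin and Studden (1966). They have $Z=K$: some non-zero element vanishes to order $K$ at $0$, and it has no other zero, hence constant sign.

**Example 1 (polynomial family).** Take Lebesgue measure on $\mathcal X=[0,1]$ and $F_k(x)=x^k$. This family, which goes back to Neyman (1937), is Chebyshev. So is the family with $F_k(x)=e^{\lambda_kx}$, for distinct non-zero reals $\lambda_k$.

**Example 2 (polynomial family with a top reward).** Take $\mathcal X=[0,1]\cup\{2\}$, and let $\nu_0$ be Lebesgue measure plus a unit mass at $2$. Set $F_k(x)=x^k-1/(k+1)$ on $[0,1]$, and $F(2)=0$. Since $F(2)$ is the barycentre of the curve $F([0,1])$, Assumption 1 holds, and the family is Chebyshev. We have $\mu_0=5/4$ and $\nabla\psi(0)=0$. By (1) and (2) below, $\nu_\theta(\{2\})\to0$ as $|\theta|\to\infty$. Hence $\{\theta:\mu_\theta>\mu\}$ is bounded for every $\mu>1$.

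### 3.1 Potentials

Write $\nu_\star=\nu_{\theta^\star}$, $p_\theta=d\nu_\theta/d\nu_\star$ and $I(V)=\int e^{-V}d\nu_\star$. The densities $p_\theta$ are exactly the functions $e^{-V}/I(V)$ with $V\in\mathcal V$. Let $V_\theta\in\mathcal V_+$ be the representative with minimum $0$. Then $\|V_\theta\|$ is a norm of $\theta-\theta^\star$.

Every $V\in\mathcal V$ is $C\|V\|$-Lipschitz on $[0,1]$. Integrating near a minimizer gives
$$\frac{e^{-V}}{I(V)}\le C(1+\|V\|)\,e^{-V}\qquad\text{if }V\in\mathcal V_+\text{ and }\min_{[0,1]}V\le1.\tag{2}$$

### 3.2 Empirical parameter and Bregman divergence

The map $\nabla\psi$ is a homeomorphism from $\mathbb R^K$ onto the interior of the convex hull of $F([0,1])$ (Brown, 1986, Theorem 3.6). If $\hat F_n$ is on the boundary of this hull, a non-zero $W\in\mathcal V_+$ vanishes at all the observations. Almost surely, these are then distinct points of $(0,1)$, hence multiple zeros, so that $2n\le Z$. Thus $\hat\theta_n$ exists almost surely when $n>Z/2$.

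Write $\log p_{\theta'}=\ell_{\theta'}\circ F$, where $\ell_{\theta'}$ is affine. Then
$$\ell_{\theta'}(\nabla\psi(\theta))=\mathbb E_\theta\log p_{\theta'}=\mathcal B^\psi(\theta,\theta^\star)-\mathcal B^\psi(\theta,\theta').\tag{3}$$
In particular,
$$nD_n=\max_\theta\sum_{i\le n}\log p_\theta(X_i),\qquad n\mathcal K(\hat\theta_n,\mu)=nD_n-\sup_{\mu_\theta>\mu}\sum_{i\le n}\log p_\theta(X_i).\tag{4}$$

The next lemma is familiar in dimension one; see for instance Honda (2019).

> **Lemma 2 (Gap).** For $\mu<\mu^\star$ there is $\alpha>0$ such that $\mathcal K(\theta,\mu)>0$ implies $\mathcal B^\psi(\theta,\theta^\star)\ge\mathcal K(\theta,\mu)+\alpha$.

*Proof.* Choose a closed ball around $\theta^\star$ on which the mean exceeds $\mu$. Let $\alpha$ be the minimum of $\mathcal B^\psi(\cdot,\theta^\star)$ on its boundary. If $\mathcal K(\theta,\mu)>0$, the segment $[\theta^\star,\theta]$ meets this boundary at a point $\theta'$, and
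$$\mathcal B^\psi(\theta,\theta^\star)=\mathcal B^\psi(\theta,\theta')+\mathcal B^\psi(\theta',\theta^\star)+\langle\theta'-\theta^\star,\nabla\psi(\theta)-\nabla\psi(\theta')\rangle .$$
The last term is non-negative by convexity of $\psi$. ∎

### 3.3 Factorization

Elements of $\mathcal V_+$ behave like polynomials of degree at most $Z$. The proof is in the appendix.

> **Lemma 3 (Factorization).** The number $Z$ is finite, and there is $C_0\ge1$ with the following property. Every non-zero $W\in\mathcal V_+$ has a list of at most $Z$ pairs $(\xi_l,\eta_l)\in[0,1]^2$ such that, with
> $$P(x,r)=\|W\|\prod_l\max\{|x-\xi_l|,\eta_l,r\},$$
> we have, for $x\in[0,1]$ and $r\in(0,1]$,
> $$C_0^{-1}P(x,0)\le W(x)\le C_0P(x,0),\qquad|W'(x)|\le C_0P(x,r)/r.$$
> Each pair with $\xi_l\in(0,1)$ is listed an even number of times. The pairs with $\eta_l=0$ list the zeros of $W$ in $[0,1]$, with multiplicity.

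## 4. Unrestricted boundary crossing for $K$-dimensional families

### 4.1 Previous work on boundary crossing probabilities

Large deviations in multiparameter exponential families go back to Efron and Truax (1968), and the boundary $f(t/n)$ was studied by Lai (1988). Our starting point is the following finite-time version of Lai's results.

> **Theorem 1 (Maillard, 2017, Corollary 1).** Let $f(t)=\log t+\xi\log\log t$ and $\mu=\mu^\star-\epsilon$, for small $\epsilon>0$. Let $\Theta_\rho$ be a convex neighbourhood of $\theta^\star$ on which the eigenvalues of $\nabla^2\psi$ lie between two positive constants. Then, for large $t$ and with constants depending on $\Theta_\rho$,
> $$\mathbb P\big\{\exists n<t:\ \hat\theta_n\in\Theta_\rho,\ n\mathcal K(\hat\theta_n,\mu)\ge f(t)\big\}\le\frac Ct(\log t)^{K/2-\xi}e^{-c\sqrt{f(t)}}.$$

**Discussion.** When $F$ is bounded, $\nabla\psi$ is bounded, so such a set $\Theta_\rho$ is necessarily bounded.

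The closest unrestricted results concern Gaussians with unknown mean and variance. Cowan, Honda and Katehakis (2018) use the exact law of the estimator to show that $\pi(t)$ is not $o(1/t)$ when $d=0$, and that $d=2$ gives an optimal strategy. Honda (2019) proves the optimality of KL-ucb+ for Bernoulli rewards. He notes that uncorrected KL-ucb has polynomial regret in the Gaussian model, and describes the optimality of KL-ucb+ in general non-compact multiparameter models as "almost hopeless".

For general families, Kourouklis (1984) obtains a uniform large deviation bound under geometric conditions, by approximating level sets with polytopes. Chowdhury et al. (2023) give time-uniform bounds for a regularized estimator, with a data-dependent threshold. Jourdan, Degenne and Kaufmann (2023) proceed through a preliminary localization of the estimator. Integrability of the Cramér transform has been studied for log-concave measures (Brazitikos and Chasapis, 2024; Giannopoulos and Tziotziou, 2025), whereas the law of $F(X)$ lives on a curve. To our knowledge, neither the tail exponent nor the optimal correction was known for the families considered here.

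### 4.2 Main results and contributions

Let $\varepsilon_m=1$ if $m$ is even and $\varepsilon_m=0$ if $m$ is odd. With $(m,j)$ ranging over the integers such that $m\ge1$, $j\ge0$ and $m+2j\le Z$, define
$$d_Z=\max_{(m,j)}\Big(\varepsilon_m+\frac{jm}2\Big),\qquad\gamma_Z(n)=\min_{(m,j)}\frac{n-j-\varepsilon_m}{n-j+jm/2}\quad(n>Z/2).$$
We always have $j+\varepsilon_m\le Z/2$, so $\gamma_Z(n)\in(0,1]$. The sequence $\gamma_Z(n)$ is non-decreasing, and $n(1-\gamma_Z(n))\to d_Z$. Maximizing over $j$ gives $d_3=1$, $d_5=2$, and otherwise
$$d_Z=\begin{cases}1+\lfloor Z^2/16\rfloor&\text{for even }Z,\\ (Z^2-1)/16&\text{for odd }Z.\end{cases}$$

| $Z$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 20 |
|---|---|---|---|---|---|---|---|---|---|---|---|---|---|
| $d_Z$ | 0 | 1 | 1 | 2 | 2 | 3 | 3 | 5 | 5 | 7 | 7.5 | 10 | 26 |

> **Theorem 2 (Unrestricted deviation inequality).** Let $b=2Z+K+1$. For all $n>Z/2$ and $u\ge0$,
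> $$\mathbb P\{\exists n'\ge n:\ D_{n'}\ge u\}\le C\,(1+nu)^{K/2}(1+u)^b\,e^{-(n-d_Z)u}.$$

> **Theorem 3 (Exact tail exponent).** For all $n>Z/2$ and $v\ge1$,
> $$\mathbb P\{nD_n\ge v\}\le C_nv^{2n}e^{-\gamma_Z(n)v}.$$
> If the family is Chebyshev, so that $Z=K$, then also
> $$\mathbb P\{nD_n\ge v\}\ge c_ne^{-\gamma_K(n)v}.$$

**Remark 1.** In a Chebyshev family, suppose that Theorem 2 holds with $d'$ in place of $d_K$, even with a constant depending on $n$. Theorem 3 then gives $d'\ge n(1-\gamma_K(n))$ for every $n$, hence $d'\ge d_K$. So $d_K$ is optimal for every $\theta^\star$. Taking $d'=d_K$ also shows that $n(1-\gamma_K(n))\le d_K$ for all $n$.

**Remark 2.** We have $\gamma_2(n)=1-1/n$, as for Gaussians, and $\gamma_8(n)=1-\max\{4/n,\,5/(n+2)\}$. The dominant configuration thus depends on the sample size.

> **Corollary 1 (Crossing of the Bregman boundary).** In a Chebyshev family, for $n_0>\max\{d,K/2\}$,
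> $$\mathbb P\{\exists n\in[n_0,t]:\ (n-d)D_n\ge f(t)\}=t^{-\Gamma+o(1)},\qquad\Gamma=\inf_{n\ge n_0}\frac{n\gamma_K(n)}{n-d}.$$
> If $d=0$ then $\Gamma=\gamma_K(n_0)$. In general $\Gamma\le1$, with equality if and only if $d\ge d_K$.

For the probabilities of Section 2, we distinguish two behaviours:
$$\pi^+(t)\le\frac Ct\,e^{-c\sqrt{\log t}}\quad\text{for all }t\ge2,\tag{5}$$
$$\pi(t)\ge t^{-1+c}\quad\text{for all large }t.\tag{6}$$

> **Theorem 4 (Critical correction).** Let $\mu<\mu^\star$ and $n_0>\max\{d,Z/2\}$.
>
> (a) If $d>d_Z$, then (5) holds.
>
> (b) Suppose that the family is Chebyshev and that $\{\theta:\mu_\theta>\mu\}$ is bounded, as in Example 2 with $\mu>1$. If $d<d_K$, then (6) holds.
>
> (c) In the polynomial family with $\mu>0$, (5) holds if $d>\lfloor K/2\rfloor$ and $n_0\ge K^3$, and (6) holds if $d<\lfloor K/2\rfloor$.

> **Corollary 2 (Regret).** Under the conditions on $d$ and $n_0$ that give (5), both strategies satisfy, for every suboptimal arm $a$,
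> $$\limsup_{T\to\infty}\frac{\mathbb E[N_a(T)]}{\log T}\le\frac1{\min\{\mathcal B^\psi(\theta_a,\theta):\mu_\theta\ge\mu^\star\}}.$$
> Conversely, for every $f$ and every $n_0>\max\{d,K/2\}$, both have $\mathfrak R_T\ge T^c$ for large $T$ on the following two-armed problems with distinct means:
> - in Example 2, if $d<d_K$ and both parameters are close enough to $0$;
> - in the polynomial family, if $d<\lfloor K/2\rfloor$.

**Remark 3.** The upper bound matches the lower bound of Burnetas and Katehakis (1996) whenever the minimum equals $\mathcal K(\theta_a,\mu^\star)$. This continuity condition is assumed in Maillard (2017). It holds when the identity function belongs to $\mathcal V$, because tilting in that direction increases the mean strictly.

**Remark 4.** The coefficient $\xi$ of $\log\log t$ plays no role on either side of the critical correction. Above it, $f=\log$ suffices in every dimension. Below it, no value of $\xi$ and no fixed number of initial pulls helps.

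**Remark 5.** Some assumption on the family is needed. In Example 2 with $K=2$, give the atom its own parameter. Suppose that $n-2\geq 1$ observations equal $2$, and that the other two lie in $[0,1]$ within distance $r$ of each other. This has probability at least $c_nr$, and the likelihood ratio is then at least $c_nr^{-2}$. The tail exponent is at most $1/2$ for every $n$, so no finite correction exists.

**Discussion regarding the proof technique.**

- **Clusters of roots.** Describing a function through the nested clusters of its roots is standard in the study of sublevel sets (Phong, Stein and Sturm, 1999). Here we index the clusters by the *height* of the potential. The likelihood of a configuration and the entropy of its location then become integrals in the same variable, and can be compared pointwise. This is the main new step.
- **Covering by half-spaces.** Reducing a deviation bound to a count of half-spaces is the idea of Kourouklis (1984), and is related to the cone covering of Maillard (2017). Our contribution is the sharp growth rate of the count.

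## 5. Analysis of the deviations: proof of Theorems 2 and 3

Section 5.1 attaches a width to each well of a potential. Section 5.2 bounds the entropy of the locations of the wells in terms of their widths. Section 5.3 deduces a covering bound, Section 5.4 constructs the extremal samples, and Section 5.5 concludes.

### 5.1 Wells and widths

Fix $\theta$ and $\Lambda\ge1$, and set
$$V=V_\theta,\qquad W=1+V/\Lambda,\qquad E=\{x\in[0,1]:V(x)\le\Lambda\}.$$
Apply Lemma 3 to $W$, and put $A=2C_0+1$. For $x\in E$ we have $P(x,0)\le A-1$. Define the *width*
$$w(x)=\max\{r\le1:P(x,r)\le A\}.$$
The function $P(x,\cdot)$ is $Z\|W\|$-Lipschitz on $[0,1]$, and $P(x,r)\ge\|W\|r^Z$. Therefore
$$\frac1{Z\|W\|}\le w(x)\le\Big(\frac A{\|W\|}\Big)^{1/Z}.\tag{7}$$
If $y\in[0,1]$ and $|y-x|\le8w(x)$, then $P(y,w(x))\le9^ZA$, so that
$$V(y)\le C\Lambda,\qquad|V'(y)|\le C\Lambda/w(x).\tag{8}$$
Thus $p_\theta\ge c\,p_\theta(x)$ on an interval of length $w(x)/\Lambda$, and consequently
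$$p_\theta(x)\le C\Lambda/w(x).\tag{9}$$

### 5.2 Clusters

> **Lemma 4 (Entropy of the wells).** Let $x_1,\dots,x_n\in E$, and set
> $$w_i=w(x_i),\qquad g_i=\mathrm{dist}\big(x_i,\{0,1,x_1,\dots,x_{i-1}\}\big),\qquad H=\sum_{i\le n}\log^+\frac{g_i}{w_i}.$$
> Then
> $$H\le d_Z\min_i\log\frac1{w_i}+C_n,\tag{10}$$
> and, if $n>Z/2$,
> $$H\le(1-\gamma_Z(n))\sum_i\log\frac1{w_i}+C_n.\tag{11}$$
> The constants do not depend on $\theta$ or $\Lambda$.

*Proof.* If $\|W\|\le A$, all widths equal $1$ and $H=0$. Assume that $\|W\|>A$.

*Step 1: an ultrametric.* Let $S$ consist of $0$, $1$, the $x_i$ and the $\xi_l$. For $x,y\in S$, let $|x-y|_S$ be the largest gap between consecutive points of $S$ on the segment joining $x$ and $y$. This is an ultrametric, and
$$|x-y|_S\le|x-y|\le|S|\,|x-y|_S.$$
Define $\tilde P,\tilde w_i,\tilde g_i,\tilde H$ as before, using this distance. Then $\tilde g_i\le g_i\le C_n\tilde g_i$ and $\tilde P\le P\le C_n\tilde P$.

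As functions of $\log r$, both $\log P(x_i,r)$ and $\log\tilde P(x_i,r)$ are convex and piecewise linear, with non-negative integer slopes. They start below $\log A$ and equal $\log\|W\|$ at $r=1$. Their slope is therefore at least $1$ wherever their value is at least $\log A$. It follows that $w_i\le\tilde w_i\le C_nw_i$. It is thus enough to prove the lemma for the quantities with a tilde.

*Step 2: clusters at a given height.* For $s\in[\log A,\log\|W\|)$, let $r_i(s)$ be the unique solution of $\tilde P(x_i,r)=e^s$. It increases from $\tilde w_i$ to $1$. Set
$$B_i(s)=\{y\in S:|x_i-y|_S\le r_i(s)\},\qquad m_i(s)=\#\{l:\xi_l\in B_i(s),\ \eta_l\le r_i(s)\}.$$
The integer $m_i(s)\ge1$ is the right slope of $\log\tilde P(x_i,\cdot)$ at $r_i(s)$. Hence $\frac d{ds}\log r_i(s)=1/m_i(s)$, except at finitely many $s$.

Suppose that $B_i(s)$ and $B_{i'}(s)$ meet, with $r_{i'}(s)\le r_i(s)$. The ultrametric inequality gives $|x_i-x_{i'}|_S\le r_i(s)$, and then $\tilde P(x_{i'},r_i(s))=\tilde P(x_i,r_i(s))=e^s$. By uniqueness the two radii are equal, so the two balls and their multiplicities coincide.

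The distinct balls, which we call *clusters*, are therefore disjoint, and their multiplicities satisfy $\sum_Bm_B\le Z$. Call a cluster *free* if it contains neither $0$ nor $1$. By Lemma 3, free clusters have even multiplicity.

The inequality $r_i(s)<\tilde g_i$ holds exactly when $B_i(s)$ is free and $i$ is the first index with $x_i$ in that cluster. Integrating over $s\in[\log A,\log\|W\|)$ gives
$$\log\frac1{\tilde w_i}=\int\frac{ds}{m_i(s)},\qquad\tilde H=\int\sum_{B\text{ free at }s}\frac1{m_B}\,ds.\tag{12}$$

*Step 3: comparison of the integrands.* Fix $s$ and a cluster of multiplicity $m$. Let $j$ be the number of other free clusters, and let $\omega\le j/2$ be the sum of $1/m_B$ over them. Then $m+2j\le Z$, and
$$\sum_{B\text{ free}}\frac1{m_B}\le\frac{\varepsilon_m}m+\omega\le\frac{d_Z}m.$$
Applying this to the cluster $B_i(s)$ and integrating gives $\tilde H\le d_Z\log(1/\tilde w_i)$ for every $i$. This proves (10).

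For (11), choose instead a cluster of largest multiplicity $m$. Each of the $j$ other free clusters contains some $x_i$, so $\sum_i1/m_i(s)\ge\omega+(n-j)/m$. Hence
$$\frac{\sum_{B\text{ free}}1/m_B}{\sum_i1/m_i(s)}\le\frac{\varepsilon_m+m\omega}{n-j+m\omega}\le\frac{\varepsilon_m+jm/2}{n-j+jm/2}\le1-\gamma_Z(n),$$
where the middle inequality uses $\varepsilon_m\le n-j$. Integration gives (11). ∎

### 5.3 Covering

> **Lemma 5 (Covering of a divergence ball).** Let $0<\delta\le\min\{u,1\}$. There is a set $\mathcal N\subset\mathbb R^K$ with
> $$|\mathcal N|\le C(u/\delta)^{K/2}(1+u)^be^{d_Zu}$$
> such that every $\theta$ with $\mathcal B^\psi(\theta,\theta^\star)\le u$ satisfies $\mathcal B^\psi(\theta,\theta')\le\delta$ for some $\theta'\in\mathcal N$.

*Proof.* Let $\mathcal B^\psi(\theta,\theta^\star)\le u$ and $h=\lceil\log(1+\|V_\theta\|)\rceil$. Let $h_0$ be a large constant. The parameters with $h\le h_0$ form a bounded set, on which $\mathcal B^\psi$ is comparable to the squared Euclidean distance. They are covered by $C\delta^{-K/2}$ points.

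Assume now that $h>h_0$, and use Section 5.1 with $\Lambda=4h$. Then $A<\|W\|\le e^h$, and $V>\Lambda$ on $\mathcal X\setminus E$ by (1). By (2), $\nu_\theta(\mathcal X\setminus E)\le Ce^{-3h}$.

*Step 1: at most $Z$ wells, one of which is wide.* For $x\in E$ we have $P(x,w(x))=A>P(x,0)$. Hence $x$ belongs to one of the sets $E_l=\{x\in E:|x-\xi_l|\le w(x)\}$. In each non-empty $E_l$, choose a point whose width is at least half of $\sup_{E_l}w$. This gives points $x_1,\dots,x_J$, with $J\le Z$, such that
$$E\subset\bigcup_i[x_i-3w_i,x_i+3w_i].$$
Order them so that $w_1\le\dots\le w_J$. The data processing inequality gives
$$u\ge\nu_\theta(E)\log\frac1{\nu_\star(E)}-\log2 .$$
Now $\nu_\star(E)\le Cw_J$, and $\log(1/w_J)\le h+C$ by (7). Since $\nu_\theta(E)\ge1-Ce^{-3h}$, we obtain $\log(1/w_J)\le u+C$. By (7) and (10),
$$h\le C(1+u),\qquad H\le d_Zu+C.\tag{13}$$

*Step 2: counting the locations.* Let $\sigma_i$ be the power of $2$ with $\sigma_i\le w_i<2\sigma_i$, and let $y_i=\sigma_i\lfloor x_i/\sigma_i\rfloor$. Call $(h,J,(\sigma_i,y_i)_{i\le J})$ the *type* of $\theta$.

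To count the types, first fix $h$, $J$, the $\sigma_i$ and the integers $o_i=\lceil\log^+(g_i/w_i)\rceil$. By (7) and (13), there are at most $C(1+u)^{2Z+1}$ choices. Because the widths are ordered, $y_i$ lies within distance $g_i+2w_i\le Ce^{o_i}\sigma_i$ of $\{0,1,y_1,\dots,y_{i-1}\}$. As $y_i\in\sigma_i\mathbb Z$, it has at most $Ce^{o_i}$ possible values given its predecessors. Since $\sum_io_i\le H+Z$, there are at most $C(1+u)^{2Z+1}e^{d_Zu}$ types.

*Step 3: covering one type.* Given a type, let
$$E'=[0,1]\cap\bigcup_i[y_i-7\sigma_i,y_i+7\sigma_i].$$
For every $\theta$ of this type, $E\subset E'\subset\bigcup_i[x_i-8w_i,x_i+8w_i]$. Thus $V_\theta\le Ch$ on $E'$ by (8), and $V_\theta>4h$ outside $E'$. Define a norm on $\mathbb R^K$ by
$$|\zeta|_*=\operatorname{osc}_{E'}\langle\zeta,F\rangle+e^{-h}\operatorname{osc}_{[0,1]}\langle\zeta,F\rangle,$$
where $\operatorname{osc}$ is the maximum minus the minimum. All parameters of this type satisfy $|\theta-\theta^\star|_*\le Ch$. By comparing volumes, a maximal $\sqrt\delta$-separated set of them has at most $(Ch/\sqrt\delta)^K$ elements.

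Let $\theta,\theta'$ have this type, with $|\theta-\theta'|_*\le\sqrt\delta$. We claim that $\mathcal B^\psi(\theta,\theta')\le\delta$. On $E'$, the function $V_{\theta'}-V_\theta$ has oscillation at most $1$, and it is non-positive at a minimizer of $V_{\theta'}$. Hence $V_{\theta'}\le1$ at a minimizer of $V_\theta$. So (2) applies to every convex combination of $V_\theta$ and $V_{\theta'}$, and gives $\nu_{\theta''}(\mathcal X\setminus E')\le Ce^{-3h}$ for all $\theta''\in[\theta,\theta']$. The oscillation of $\langle\zeta,F\rangle$ is the same on $\mathcal X$ as on $[0,1]$. Therefore
$$\operatorname{Var}_{\theta''}\langle\theta'-\theta,F\rangle\le\delta+Ce^{-3h}e^{2h}\delta\le2\delta,$$
and Taylor's formula proves the claim.

Altogether, $C\delta^{-K/2}(1+u)^be^{d_Zu}$ points suffice, which proves the lemma for $u\ge1$. For $u\le1$, (13) confines $\theta$ to a fixed bounded set. Then $|\theta-\theta^\star|\le C\sqrt u$, and $C(u/\delta)^{K/2}$ points suffice. ∎

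### 5.4 Extremal samples

Consider a Chebyshev family. Let $m_1,\dots,m_J$ be positive integers with sum at most $K$, all even except possibly $m_1$. Let $G_1,\dots,G_J$ be disjoint compact intervals, where $G_i=\{0\}$ if $m_i$ is odd, and $G_i\subset(0,1)$ has positive length otherwise.

Split the first $n>K/2$ observations into groups of sizes $n_1,\dots,n_J\ge1$. Let $\Omega_M$ be the event that, for each $i$, group $i$ lies in $[0,1]$ within distance $M^{-1/m_i}$ of some $a_i\in G_i$. Constants may depend on these choices.

> **Lemma 6 (Clustered samples).** For large $M$, we have $\mathbb P(\Omega_M)\ge c_nM^{-\sum_i(n_i-\varepsilon_{m_i})/m_i}$, and on $\Omega_M$,
> $$nD_n\ge\Big(\sum_i\frac{n_i}{m_i}\Big)\log M-C_n.$$

*Proof.* The probability bound follows by taking for $a_i$ the first observation of group $i$ when $m_i$ is even.

Put $a_{J+1}=1$ and $m_{J+1}=K-\sum_{i\le J}m_i\ge0$. Since $\dim\mathcal V=K+1$, some $W\in\mathcal V$ of norm $1$ vanishes to order at least $m_i$ at each $a_i$. By the Chebyshev property, these orders are exact and there is no other zero. Up to a change of sign, $W\in\mathcal V_+$. The zeros fill the list of Lemma 3, so $W(x)$ is comparable to $\prod_i|x-a_i|^{m_i}$.

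The Chebyshev property also allows interpolation at any $K+1$ distinct points. Choose $Q\in\mathcal V$ with $Q(a_i)=1/m_i$ for $i\le J$, and $Q(1)=0$. By compactness of the $G_i$, we can take $\|Q\|\le C$. Set
$$V=MW-Q\log M.$$

Let $x\in[0,1]$, let $a_i$ be the nearest zero of $W$, and let $y=M^{1/m_i}|x-a_i|$. For large $M$,
$$e^{-V(x)}\le M^{1/m_i}\exp\big(-cy^{m_i}+CyM^{-1/K}\log M\big)\le CM^{1/m_i}e^{-cy^{m_i}/2}.$$
Outside $[0,1]$ we have $V\ge0$ by (1). Hence $I(V)\le C$. On the other hand, $e^{-V}\ge cM^{1/m_i}$ at each observation of group $i$. We conclude by using the density $e^{-V}/I(V)$ in (4). ∎

### 5.5 Combining the steps

**Proof of Theorem 2.** The bound is trivial if $nu<2$. Otherwise, take $\mathcal N$ from Lemma 5 with $\delta=1/n$, and suppose that $D_{n'}\ge u$ for some $n'\ge n$.

By continuity, there is $\theta$ with $\mathcal B^\psi(\theta,\theta^\star)=u$ and $\nabla\psi(\theta)$ on the segment from $\nabla\psi(\theta^\star)$ to $\hat F_{n'}$. Choose $\theta'\in\mathcal N$ with $\mathcal B^\psi(\theta,\theta')\le1/n$. By (3), the affine function $\ell_{\theta'}$ is non-positive at $\nabla\psi(\theta^\star)$, and at least $u-1/n>0$ at $\nabla\psi(\theta)$. It is therefore at least $u-1/n$ at $\hat F_{n'}$, which gives
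$$\prod_{i\le n'}p_{\theta'}(X_i)\ge e^{nu-1}.$$
This product is a non-negative martingale with mean $1$. The maximal inequality and a union bound show that the probability is at most $|\mathcal N|e^{1-nu}$. ∎

**Proof of Theorem 3.** For the lower bound, let $(m,j)$ attain the minimum defining $\gamma_K(n)$. Apply Lemma 6 with one group of order $m$ and size $n-j$, and $j$ groups of order $2$ and size $1$. With probability at least $c_nM^{-(n-j-\varepsilon_m)/m}$,
$$nD_n\ge\frac{n-j+jm/2}m\log M-C_n.$$
Choosing $M$ so that the right side equals $v$ gives the result.

For the upper bound, we may assume that $v$ is large. Suppose that $nD_n\ge v$, and let $V=V_{\hat\theta_n}$. By (2) and (4),
$$v+\sum_iV(X_i)\le\Lambda:=n\log\big(C(1+\|V\|)\big).\tag{14}$$
If some $X_i$ were outside $[0,1]$, then (1) would bound $\|V\|$, and hence $v$, by $C_n$. So all the $X_i$ belong to the set $E$ of Section 5.1, for this value of $\Lambda$.

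Put $L=\sum_i\log(1/w(X_i))$. By (7), $\|V\|/\Lambda\le Ae^{ZL}$, which implies $\Lambda\le C_n(1+L)$. By (9), $v\le L+n\log(C\Lambda)$. Together these give
$$L\ge v-n\log(1+v)-C_n.$$
Now (11), applied with $x_i=X_i$, yields
$$\sum_i\log\frac1{g_i}\ge L-H\ge\gamma_Z(n)v-n\log(1+v)-C_n.$$
The left side depends only on the spacings of the sample. Let $\lambda=1-1/(2v)$. The density of $X_i$ on $[0,1]$ is bounded, so
$$\mathbb E\big[g_i^{-\lambda}\mathbf 1\{X_i\in[0,1]\}\,\big|\,X_1,\dots,X_{i-1}\big]\le\frac{C_n}{1-\lambda}=2C_nv.$$
Markov's inequality for $\prod_ig_i^{-\lambda}\mathbf 1\{X_i\in[0,1]\}$ gives the bound $C_nv^{2n}e^{-\gamma_Z(n)v}$. ∎

## 6. Fine-tuned bounds

### 6.1 Proof of Corollary 1

The ratio $n\gamma_K(n)/(n-d)$ tends to $1$, so $\Gamma\le1$. By Remark 1, $\sup_{n\ge n_0}n(1-\gamma_K(n))=d_K$, which gives the case of equality. The value for $d=0$ follows from the monotonicity of $\gamma_K$.

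By Theorem 3, a fixed $n$ contributes $t^{-n\gamma_K(n)/(n-d)+o(1)}$. This proves the lower bound. It also bounds the total contribution of the $n\le N$ by $t^{-\Gamma+o(1)}$, for any fixed $N>\max\{n_0,d_K\}$.

Split the integers of $(N,t]$ into $O(f(t)\log t)$ blocks, on each of which $n-d$ varies by a factor at most $1+1/f(t)$. A crossing in the block that starts at $n$ implies $D_{n'}\ge(f(t)-1)/(n-d)$ for some $n'\ge n$. By Theorem 2, this has probability at most
$$Cf(t)^{b+K/2}\exp\big(-(1-d_K/N)(f(t)-1)\big).$$
Sum over the blocks, then let $t\to\infty$ and $N\to\infty$. ∎

### 6.2 Proof of Theorem 4

Write $k=\lfloor K/2\rfloor$.

**Upper bounds.** Lemma 2 and Theorem 2 give, for $u>0$ and with $d_*=d_Z$,
$$\mathbb P\{\mathcal K(\hat\theta_n,\mu)\ge u\}\le Cn^{K/2}(1+u)^{b+K/2}e^{-\alpha n-(n-d_*)u}.\tag{15}$$
For the polynomial family and $n\ge K^3$, the appendix proves (15) with $d_*=k$.

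In both cases, let $d>d_*$ and take $u=f(t/n)/(n-d)$. Absorbing the polynomial factors, we bound the right side of (15) by
$$C\exp\Big(-f(t/n)-\frac{\alpha n}2-\frac{d-d_*}2\cdot\frac{f(t/n)}n\Big).$$
The terms with $n>\log^2t$ sum to $O(t^{-2})$. For $n\le\log^2t$, we have $f(t/n)=\log t+O(\log\log t)$. By the inequality of arithmetic and geometric means, the last two terms of the exponent then sum to at most $-c\sqrt{\log t}$. Summing over $n$ and decreasing $c$ gives (5).

**Lower bounds.** It suffices to find $n\ge n_0$ and $\gamma<1$ such that
$$\mathbb P\{(n-d)\,\mathcal K(\hat\theta_n,\mu)\ge v\}\ge c_ne^{-\gamma v}\quad\text{for large }v.\tag{16}$$

In case (b), the functions $\log p_\theta$ with $\mu_\theta>\mu$ are uniformly bounded. By (4), $\mathcal K(\hat\theta_n,\mu)\ge D_n-C$. Theorem 3 gives (16) with $\gamma=n\gamma_K(n)/(n-d)$, which is below $1$ for large $n$ because $d<d_K$.

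In case (c), apply Lemma 6 with $k$ groups of order $2$ and, if $K$ is odd, one group of order $1$ and size $1$. Choose all the $G_i$ inside $[0,\mu/2]$. We claim that, on $\Omega_M$ and for large $M$, the supremum over $\{\mu_\theta>\mu\}$ in (4) is at most $C_n$.

Otherwise there are a sequence $M\to\infty$, samples in $\Omega_M$, and parameters with $\mu_\theta>\mu$ whose log-likelihood ratios tend to infinity. As in (14), $\|V_\theta\|\to\infty$ and $V_\theta(X_i)=O(\log\|V_\theta\|)$. Along a subsequence, $V_\theta/\|V_\theta\|$ converges to a non-zero $W\in\mathcal V_+$ with a zero in each $G_i$. These account for $K$ zeros with multiplicity, so $W>0$ on $(\mu/2,1]$. By (2), $\limsup\mu_\theta\le\mu/2$, a contradiction.

Lemma 6 now bounds the tail of $n\mathcal K(\hat\theta_n,\mu)$ from below, with exponent $1-k/n$ for even $K$ and $1-k/(n+1)$ for odd $K$. So (16) holds with $\gamma=\frac n{n-d}\big(1-\frac k{n+1}\big)$, which is below $1$ for large $n$ because $d<k$. ∎

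### 6.3 Proof of Corollary 2

**Upper bound.** Fix $\mu\in(\mu_a,\mu^\star)$ and $\eta\in(0,1)$. By (5), $\sum_t\pi^+(t)<\infty$. By (3), $\mathcal K(\theta,\mu)$ equals $\mathcal B^\psi(\theta,\theta^\star)$ minus a finite convex function of $\nabla\psi(\theta)$. It is thus continuous in $\theta$, and it is positive at $\theta_a$. By Hoeffding's inequality, the probabilities that $\mathcal K(\hat\theta_{a,n},\mu)<(1-\eta)\mathcal K(\theta_a,\mu)$ are summable in $n$. Lemma 1 gives
$$\mathbb E[N_a(T)]\le\frac{f(T)}{(1-\eta)\mathcal K(\theta_a,\mu)}+O(1).$$
Let $\eta\to0$ and $\mu\uparrow\mu^\star$. The sublevel sets of $\mathcal B^\psi(\theta_a,\cdot)$ are compact, so $\mathcal K(\theta_a,\mu)$ tends to the stated minimum.

**Lower bound.** Let $a$ be the suboptimal arm. We first choose $\mu$ so that the event
$$\Omega'=\{\mu_{\hat\theta_{a,n'}}>\mu\text{ for all }n'\ge n_0\}$$
has positive probability.

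In the polynomial family, take $\mu\in(0,\mu_a)$. Here $\mu_{\hat\theta_{a,n'}}$ is the empirical mean, and a random walk with positive drift stays positive with positive probability.

In Example 2, take $\mu=9/8$. Let $O$ be an open ball centred at $0$ such that $\nabla\psi(\theta)\in O$ implies $\mu_\theta>\mu$, and assume that $\nabla\psi(\theta_a)\in O$. Let $S_i$ be the sum of $F$ over $i$ rewards of arm $a$. By the law of large numbers, for large $N$, with positive probability $S_i/(N+i)\in O$ for all $i$. Since $F(2)=0$, the event $\Omega'$ holds if such a sequence is preceded by $N$ rewards equal to $2$.

Now take $n$ and $\gamma$ from (16). If $(n-d)\mathcal K(\hat\theta_n,\mu)>f(T)$, then $U_{a^\star}(t)\le\mu$ at all times $t\le T$ with $N_{a^\star}(t)=n$. On the independent event $\Omega'$, we always have $U_a(t)>\mu$. When both events hold, the optimal arm is pulled at most $n$ times. Hence $\mathfrak R_T\ge T^{1-\gamma-o(1)}$. ∎

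## Conclusion

In a Chebyshev family of dimension $K\ge2$, the boundary crossing probability is governed by samples whose empirical parameter is very large. Their effect is to remove $d_K\approx K^2/16$ observations from the Chernoff exponent. Subtracting slightly more than this number from the sample size restores a bound of the form obtained by Maillard (2017), with no restriction on the estimator, for both KL-ucb and KL-ucb+.

Our exponents are explicit, but the multiplicative constants are not, and the polynomial factors are not optimized. We have not determined the regret exactly at the critical correction. For analytic families that are not Chebyshev, $d_Z$ is only an upper bound. Unbounded supports are not covered.

## Appendix A. Technical details

### A.1 Proof of Lemma 3

The set $\{W\in\mathcal V_+:\|W\|=1\}$ is compact. By homogeneity, it suffices to work in a neighbourhood of one of its elements $W_0$.

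Let $q$ be the number of zeros of $W_0$ in $[0,1]$. Choose $r_0\le1$ so that the elements of $\mathcal V$ are holomorphic near
$$\mathcal D=\{z\in\mathbb C:\mathrm{dist}(z,[0,1])\le r_0\}$$
and $W_0$ has no other zero in $\mathcal D$. By Rouché's theorem, every $W$ close to $W_0$ has exactly $q$ zeros $z_l$ in $\mathcal D$, all within $r_0/2$ of $[0,1]$. The number of zeros is thus locally bounded, so $Z<\infty$.

Write $W=g\prod_l(z-z_l)$. The maximum principle, applied to $g$ and $1/g$, gives $c\le|g|\le C$ on $\mathcal D$. Cauchy's estimate gives $|g'|\le C$ on $[0,1]$. Let $\xi_l$ be the point of $[0,1]$ nearest to $z_l$, and let $\eta_l=|z_l-\xi_l|$. For $x\in[0,1]$,
$$\max\{|x-\xi_l|,\eta_l\}\le|x-z_l|\le2\max\{|x-\xi_l|,\eta_l\}.$$
This gives the bounds on $W$, and the product rule gives the bound on $W'$.

Non-real zeros come in conjugate pairs, which have the same $(\xi_l,\eta_l)$. A real zero with $\xi_l\in(0,1)$ lies in $(0,1)$, and has even order because $W\ge0$. ∎

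### A.2 Proof of (15) for the polynomial family, with $d_*=k$

The quadratic term comes from wells of high order. In the polynomial family, a distribution with mean above $\mu$ can partly imitate such wells, which lowers $\mathcal K$. To quantify this, define $\tau(\theta)\ge0$ by
$$e^{-\tau(\theta)}=\min\big\{\mathbb E_\theta R:\ R\in\mathcal V_+,\ \deg R\le K-1,\ \|R\|=1\big\}.$$

> **Lemma 7.** For $0<\mu<\mu^\star$, we have $\mathcal K(\theta,\mu)\le\mathcal B^\psi(\theta,\theta^\star)-\tau(\theta)/K+C$.

*Proof.* Let $R$ attain the minimum, and put $M=e^{\tau(\theta)}$. Since $\mu_{\theta^\star}>\mu$, we may assume that $M$ is large. By Lemma 3, any $W\in\mathcal V_+$ with $\|W\|\ge c$ is bounded below by $c$ or by $c\min_l|x-\xi_l|^K$. Hence $I(MW)\le CM^{-1/K}$.

Fix $\mu<\mu'<z_0<1$, and put $\lambda=1-\mu/\mu'$. For $z\in[z_0,1]$, let
$$V^z(x)=M(z-x)R(x),$$
and let $\nu^z$ be the member of the family with potential $V^z$. On $[0,\mu']$ we have $V^z\ge cMR$, so
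$$\int_0^{\mu'}e^{-V^z}d\nu_\star\le CM^{-1/K}.$$
Also $I(V^{z_0})\ge c$, because $V^{z_0}\le0$ on $[z_0,1]$. Thus $\nu^{z}([0,\mu'])\le\lambda$ for $z=z_0$. Let $z\le1$ be the largest value with this property. The mean of $\nu^z$ exceeds $(1-\lambda)\mu'=\mu$.

If $z<1$, then $\nu^z([0,\mu'])=\lambda$, and so $I(V^z)\le CM^{-1/K}$. If $z=1$, the same bound holds, because $(1-x)R\in\mathcal V_+$ has norm at least $c$. Finally $V^z\le MR$, so
$$\mathbb E_\theta\log\frac{d\nu^z}{d\nu_\star}\ge-1+\frac{\log M}K-C.$$
We conclude by (3). ∎

> **Lemma 8.** If only the parameters with $\tau(\theta)\le\tau$ need to be covered, Lemma 5 holds with $e^{ku+K^2\tau/4}$ in place of $e^{d_Zu}$.

*Proof.* It suffices to replace the bound on $H$ in (13) by $H\le ku+K^2\tau/4+C$. We use (12) for the points $x_1,\dots,x_J$ chosen in the proof of Lemma 5.

At height $s$, choose a point $c_B$ in each cluster, taking $c_B\in\{0,1\}$ if $B$ is not free. On $[0,1]$, set
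$$R_s(x)=\prod_{B\text{ free}}(x-c_B)^2\prod_{B\text{ not free}}|x-c_B|.$$
This is a non-negative polynomial of degree at most $\sum_Bm_B\le K$. Its leading coefficient is $\pm1$, so $\|R_s\|\ge c$.

Suppose that $\deg R_s=K$. Then free clusters have multiplicity $2$ and the others have multiplicity $1$. So the integrand of $\tilde H$ is at most $k/2\le k/m_J(s)$. These heights contribute at most $k\log(1/\tilde w_J)\le ku+C$.

Suppose that $\deg R_s<K$. Every point of $E$ is within $3w_i\le 3r_i(s)$ of some $x_i$, hence within $Cr_i(s)$ of some $c_B$. Moreover $r_i(s)^K\le e^s/\|W\|$ and $\nu_\theta([0,1]\setminus E)\le C/\|W\|$. Therefore
$$e^{-\tau}\le C\,\mathbb E_\theta R_s\le C\big(e^s/\|W\|\big)^{1/K}.$$
These heights thus lie within $K\tau+C$ of $\log\|W\|$. The integrand of $\tilde H$ never exceeds $K/4$, so they contribute at most $K^2\tau/4+C$. ∎

We can now prove (15). Let $n\ge K^3$, and suppose that $\mathcal K(\hat\theta_n,\mu)\ge u>0$. Put $u_i=u+\alpha+i/n$. By Lemma 2, $D_n\in[u_i,u_{i+1})$ for some $i\ge0$. By Lemma 7, $\tau(\hat\theta_n)\le K(u_{i+1}-u)+C$.

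Apply Lemma 8 with this bound on $\tau$, radius $u_{i+1}$ and $\delta=1/n$. By (3), some point $\theta'$ of the net satisfies $n\ell_{\theta'}(\hat F_n)\ge nu_i-1$. Markov's inequality and a union bound give
$$\mathbb P\{\mathcal K(\hat\theta_n,\mu)\ge u\}\le C\sum_{i\ge0}(nu_{i+1})^{K/2}(1+u_{i+1})^b\exp\Big(ku_{i+1}+\frac{K^3}4(u_{i+1}-u)-nu_i\Big).$$
Since $k+K^3/4\le n/2$, the exponent is at most $C-\alpha n-(n-k)u-i/2$. Summing over $i$ gives (15) with $d_*=k$. ∎
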